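# The limits of general dual-feasible functions for several knapsack constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

General dual-feasible functions give lower bounds for packing problems with negative item sizes. We study how much can be gained by extending them from one constraint to $d$ constraints, and how far the best extension can remain from the optimum. For sizes in $[-R,1]^d$, with integers $d\ge3$ and $R\ge1$, both worst-case ratios are $\Theta(R^{d-1})$ for each fixed $d$, and $(\Theta(R\sqrt d))^{d-1}$ whenever $R\le2^{\sqrt d}$. The same estimates hold for the integrality gap of the pattern relaxation and, unless P = NP, for the best polynomial-time approximation of the optimal value.

**Keywords:** Integer linear programming; dual-feasible functions; vector packing; worst-case analysis.

## 1 Introduction

Dual-feasible functions, which go back to Johnson [8], turn item sizes into lower bounds without solving a linear program. Their original domain $[0,1]$ has been enlarged in two directions. Alves *et al.* [2] allowed nonnegative vectors, so as to treat several knapsack constraints at once. Rietz *et al.* [15] considered numbers of either sign, and gave three ways of extending a maximal function from $[0,1]$ to $\mathbb R$. The maximal functions on $\mathbb R$ were later characterised by Köppe and Wang [9].

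Negative sizes are motivated in [15] by the assignment of processes to machines under a balance constraint between two resources. With more resources there are several such constraints, and it is natural to combine the two extensions. In this paper, we determine how far this can improve the bounds of [15]. We consider $d\ge3$ constraints and sizes in $[-R,1]^d$, so that every item fits in a bin on its own. We compare the best function on $\mathbb R^d$ with two quantities:

- the best bound from a function on $\mathbb R$, applied to any convex combination of the constraints;
- the optimal number of bins.

In both comparisons, the worst-case ratio is $\Theta(R^{d-1})$ for fixed $d$, and $(\Theta(R\sqrt d))^{d-1}$ for $R\le2^{\sqrt d}$. For sizes in $[-1,1]^d$, the best function on $\mathbb R^d$ can therefore beat every function on $\mathbb R$ by a factor $d^{d/2}2^{-O(d)}$, and on other instances miss the optimum by such a factor. For nonnegative sizes the situation is very different. Rounding the pattern relaxation then gives an asymptotic ratio $O(\log d)$ [3], which is the best possible order unless P = NP [16].

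The closest earlier work is by Buchin *et al.* [4]. They studied families of vectors in $[-1,1]^d$ whose sum lies in this cube, while no proper subfamily of two or more vectors has that property. They showed that the largest such family has between $d^{d/2-o(d)}$ and $d^{d+o(d)}$ members, using the Steinitz lemma and the matrices of Håstad [7] and Alon and Vu [1]. Related results on minimal zero-sum sequences are given in [14] and [10]. In particular, Kuhlmann *et al.* [10] observe that a Euclidean Steinitz bound of order $\sqrt d$ limits their length in a box of radius $R$ to $(O(R\sqrt d))^d$.

We borrow these tools, and claim no novelty for long zero-sum sequences as such. A symmetric box amounts to $2d$ knapsack constraints, and these results do not address the gap of a relaxation. Our contribution is the construction of packing instances with $d$ one-sided constraints on which the ratios above are attained, together with the matching upper bound. To our knowledge, these ratios have not been determined before.

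Section 2 contains the definitions, the main theorems and the proof of the upper bound. Section 3 gives three principles that produce hard instances from what we call a rigid system. Long rigid systems are constructed in Section 4, and Section 5 lists what remains open.

## 2 General dual-feasible functions for several constraints

Throughout, $R\ge1$ is an integer, $\mathbf 1$ is the all-ones vector, $e_j$ is a unit vector, and inequalities between vectors are componentwise. For $a\in\mathbb Z_+^q$, we write $|a|=\sum_i a_i$.

An *instance* consists of $n\ge1$ items with rational sizes $\ell_1,\dots,\ell_n\in[-R,1]^d$. A set $S$ of items is *feasible* if its size $\ell(S):=\sum_{i\in S}\ell_i$ is at most $\mathbf 1$. We denote by $\mathrm{OPT}$ the least number of feasible sets, or bins, that partition the items.

Every instance is a process assignment problem with $d$ balance constraints of the kind considered in [15], with threshold 1 and inactive capacities. Indeed, let process $i$ require $R$ units of a reference resource and $R+\ell_{ij}\ge0$ units of resource $j$.

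**Definition 1.** *A function $F:\mathbb R^d\to\mathbb R$ is a* general dual-feasible function *if every finite family $(x_i)$ in $\mathbb R^d$ satisfies*
$$\sum_i x_i\le\mathbf 1\ \Longrightarrow\ \sum_iF(x_i)\le1 .$$

For $d=1$, this is the notion used in [15]. We compare four lower bounds.

- $z_{\rm vol}:=\max_j\sum_i\ell_{ij}$ is the volume bound.
- $z_{\rm one}$ is the supremum of $\sum_if(w^\top\ell_i)$ over all general dual-feasible functions $f$ on $\mathbb R$ and all $w\ge0$ with $w^\top\mathbf 1=1$. This covers all the functions of [15].
- $z_{\rm all}$ is the supremum of $\sum_iF(\ell_i)$ over all general dual-feasible functions $F$ on $\mathbb R^d$.
- $z_{\rm LP}$ is the value of the pattern relaxation $\min\{\sum_S\lambda_S:\lambda\ge0,\ \sum_{S\ni i}\lambda_S=1\text{ for all }i\}$, where $S$ ranges over the feasible sets.

The identity on $\mathbb R$ is dual-feasible, and so is $x\mapsto f(w^\top x)$ for $f$ and $w$ as above. Together with weak duality, this gives
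$$z_{\rm vol}\le z_{\rm one}\le z_{\rm all}\le z_{\rm LP}\le\mathrm{OPT}.\tag{1}$$
We also have
$$z_{\rm one}\le\max\{1,2z_{\rm vol}\}.\tag{2}$$
To see this, partition the numbers $w^\top\ell_i\le1$ into the least number $m$ of groups with sum at most 1. Then $\sum_i f(w^\top\ell_i)\le m$. If $m\ge2$, any two groups have total greater than 1, and hence $m/2<z_{\rm vol}$.

**Theorem 1.** *For $d\ge2$, every instance with sizes in $[-R,1]^d$ satisfies*
$$\mathrm{OPT}\le10\,\big(250R\sqrt d\big)^{d-1}\max\{1,z_{\rm vol}\}.$$

**Theorem 2.** *There are absolute constants $c,\gamma>0$ with the following property. Let $d\ge3$ and $R\ge1$ be integers, and put*
$$\kappa:=\begin{cases}\max\{R^{d-1},(cR\sqrt d)^{d-1}\},&\text{if }R\le2^{\sqrt d},\\ R^{d-1},&\text{otherwise.}\end{cases}$$
*The following statements hold for sizes in $[-R,1]^d$.*

*(a) There are instances with $z_{\rm LP}$ arbitrarily large and $\mathrm{OPT}\ge\frac\kappa4z_{\rm LP}$.*

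*(b) There are instances with $z_{\rm one}$ arbitrarily large and $z_{\rm all}=\mathrm{OPT}\ge\frac\kappa4z_{\rm one}$.*

*(c) If $\gamma\kappa>1$, then it is NP-hard, given an instance and an integer $N$, to distinguish $\mathrm{OPT}\le N$ from $\mathrm{OPT}\ge\gamma\kappa N$.*

By (1), the suprema of the three ratios
$$\frac{\mathrm{OPT}}{\max\{1,z_{\rm all}\}},\qquad\frac{\mathrm{OPT}}{\max\{1,z_{\rm LP}\}},\qquad\frac{z_{\rm all}}{\max\{1,z_{\rm one}\}}$$
all lie between $\kappa/4$ and $10(250R\sqrt d)^{d-1}$. Moreover, $\max\{1,z_{\rm vol}\}$ is an estimate of $\mathrm{OPT}$ that can be computed in polynomial time. This gives the estimates stated in the introduction and the abstract.

We prove Theorem 1 here, and Theorem 2 in Sections 3 and 4. We need a weak form of the Euclidean Steinitz bound. The full bound is the subject of a recent preprint [12], but the form below follows from Chobanyan's rearrangement argument [5] and a theorem of Kulkarni *et al.* [11, Theorem 1]. That theorem states that, for any $p_1,\dots,p_m$ in the Euclidean unit ball of $\mathbb R^k$, there are random signs $\varepsilon_i$ such that $T_t:=\sum_{i\le t}\varepsilon_ip_i$ satisfies $\mathbb E\exp((u^\top T_t)^2/100)\le2$ for all $t$ and all unit vectors $u$.

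**Lemma 1.** *Vectors $p_1,\dots,p_m\in\mathbb R^k$ with Euclidean norm at most 1 and sum zero can be ordered so that their partial sums $P_t$ satisfy $\sum_{t=1}^m\|P_t\|^2\le100km$.*

*Proof.* Choose an order that minimises $\Phi:=(\sum_t\|P_t\|^2)^{1/2}$. Since $e^x\ge1+x$, the quoted theorem gives $\mathbb E\|T_t\|^2\le100k$. Hence some choice of signs has $\sum_t\|T_t\|^2\le100km$.

List the vectors with sign $+$ in their present order, followed by those with sign $-$ in reverse order. A new partial sum that ends with a vector $p_t$ of sign $+$ equals $(P_t+T_t)/2$. Every other proper partial sum is followed by a vector $p_t$ of sign $-$, and equals $-(P_t-T_t)/2$. No index $t$ occurs twice in this description, and the full sum is zero. By minimality and the triangle inequality, $\Phi\le(\Phi+10\sqrt{km})/2$. □

*Proof of Theorem 1.* Put $k:=d-1$ and $V:=\max\{1,z_{\rm vol}\}\le n$. Increasing entries cannot decrease $\mathrm{OPT}$. We may therefore increase them, keeping them at most 1, until $\sum_i\ell_i=V\mathbf 1$.

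Call a set of items *tame* if it is feasible and any two coordinates of its size differ by at most $R+1$. Single items are tame. Partition the items into the least number $m$ of tame sets, which we call groups. Then $\mathrm{OPT}\le m$, and no union of two or more groups is tame.

Let $\pi(x):=(x_1-x_d,\dots,x_k-x_d)$. The images under $\pi$ of the group sizes have sum zero and norm at most $2R\sqrt k$. By Lemma 1, the groups can be ordered so that the partial sums of these images satisfy $\sum_t\|P_t\|^2\le400R^2k^2m$. Thus $\|P_t\|\le\sqrt{800}\,Rk$ for at least $m/2$ indices $t$.

Tile $\mathbb R^k$ by half-open cubes of side $1/2$. The cubes that contain these points lie in the ball of radius $29Rk$. The unit ball has volume at most $(2\pi e/k)^{k/2}$, so there are at most $(250R\sqrt k)^k$ such cubes.

It remains to show that one cube contains $P_t$ for at most $5V$ indices. Suppose that it does so for $r\ge2$ indices. Arrange the groups on a circle, and cut the circle after each of these indices. Join consecutive arcs into $\lfloor r/2\rfloor$ blocks of two or three arcs each.

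Let $x$ be the size of a block. Since $P_m=0$, the vector $\pi(x)$ is a difference of two points of the cube, so $|x_j-x_d|<1/2$ for all $j$. The block contains at least two groups and is therefore not tame. Its coordinates differ by less than 1, so it must be infeasible, which gives $x_d>1/2$. Summing over the blocks yields $\lfloor r/2\rfloor<2V$, and hence $r\le5V$. □

## 3 Construction principles

All our instances are derived from the following object.

**Definition 2.** *A* rigid system *of length $K\ge2$ is a sequence of rational vectors $v_1,\dots,v_K\in[-R,1]^d$ with $\sum_pv_p=\mathbf 1$, such that every $a\in\mathbb Z_+^K$ satisfies*
$$|a|\ge2\ \text{ and }\ \sum_pa_pv_p\le\mathbf 1\quad\Longrightarrow\quad|a|=K\ \text{ and }\ \sum_pa_pv_p=\mathbf 1 .$$

In words, a bin with more than one item must hold exactly $K$ items and be exactly full. In this section, we fix a rigid system with $d\ge2$.

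A small perturbation then lets us impose arbitrary linear equations on such bins. Encoding equations by digits, and perturbing two coordinates in opposite directions, are familiar from hardness proofs [6, 17].

**Lemma 2.** *Let $I_1,\dots,I_K$ be disjoint nonempty finite sets, whose elements $i$ carry labels $y_i\in\mathbb Z^r$. The elements can be given sizes in $[-R,1]^d$ such that a set $S$ with $|S|\ge2$ is feasible if and only if*
$$|S\cap I_p|=1\ \text{ for all }p,\qquad\text{and}\qquad\sum_{i\in S}y_i=0.\tag{3}$$
*Every such set has size $\mathbf 1$. For a fixed rigid system, the sizes can be computed in polynomial time.*

*Proof.* Let $n$ be the number of elements. For $i\in I_p$, put $\hat y_i:=(y_i,\,Ke_p-\mathbf 1)\in\mathbb Z^{r+K}$. Let $B:=2n\max_i\|\hat y_i\|_\infty+1$ and $s_i:=\sum_jB^{j-1}\hat y_{ij}$. For every set $S$, the sum $s(S):=\sum_{i\in S}s_i$ vanishes exactly when $\sum_{i\in S}\hat y_i=0$. If $|S|=K$, this is equivalent to (3).

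Let $D$ be a common denominator of the entries of the $v_p$. Put
$$\delta:=\frac1{2nD(R+1)},\qquad\varepsilon:=\frac{\delta}{2\max_i|s_i|},$$
$$\ell_i:=(1-\delta)v_p+\frac\delta K\mathbf 1+\varepsilon s_i(e_1-e_2)\qquad(i\in I_p).$$
The first two terms sum to a vector in $[-R+\delta,1-\delta/2]^d$, so $\ell_i\in[-R,1]^d$. Also, $\|\ell_i-v_p\|_\infty\le\delta(R+1)$.

Let $S$ be feasible with $|S|\ge2$, and put $a_p:=|S\cap I_p|$. Then $\sum_pa_pv_p\le(1+\frac1{2D})\mathbf 1$. The entries on the left are multiples of $1/D$, so $\sum_pa_pv_p\le\mathbf 1$. Rigidity gives $|S|=K$ and $\sum_pa_pv_p=\mathbf 1$. Therefore
$$\ell(S)=\mathbf 1+\varepsilon\,s(S)(e_1-e_2),$$
and feasibility forces $s(S)=0$. This proves (3). Conversely, (3) gives $\ell(S)=\mathbf 1$. □

### 3.1 Principle I

The first principle gives instances on which no dual-feasible function improves on the volume bound, although the optimum is much larger.

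**Proposition 1.** *If $K\ge5$, then for every $N\ge1$ there is an instance with $z_{\rm vol}=z_{\rm LP}=3N$ and $\mathrm{OPT}=(2K+1)N$.*

*Proof.* Partition the edges of the complete graph on six vertices into five perfect matchings. Let $M_1,\dots,M_K$ be a list of these matchings in which each occurs at least once. Take $N$ copies of the graph, and let $I_p$ consist of the triples $(g,p,e)$, where $g$ is a copy and $e\in M_p$.

For a vertex $i$ of copy $g$, the *star* $S_{g,i}$ is the set of all items $(g,p,e)$ with $i\in e$. It has one item in each $I_p$. Choose an integer matrix whose kernel is the linear span of the indicator vectors of the stars. Use its columns as labels in Lemma 2.

Every star is feasible and has size $\mathbf 1$, and every item lies in exactly two stars. Giving weight $1/2$ to each of the $6N$ stars shows that $z_{\rm vol}=z_{\rm LP}=3N$.

Now let $S$ be any feasible set with $|S|\ge2$. By (3), there are numbers $u_{g,i}$ such that the indicator of $S$ takes the value $u_{g,i}+u_{g,j}$ at $(g,p,\{i,j\})$. The number of items of $S\cap I_p$ in copy $g$ is then $\sum_iu_{g,i}$, which does not depend on $p$. Hence $S$ lies in a single copy $g$, and $\sum_iu_{g,i}=1$.

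Every edge occurs in some $M_p$, so $u_{g,i}+u_{g,j}\in\{0,1\}$ for all edges. It follows that the edges with value 1 meet every perfect matching of the graph exactly once. There are thus five of them. No two are disjoint, since two disjoint edges extend to a perfect matching. Five pairwise intersecting edges have a common vertex, so $S$ is a star.

Any two stars of one copy share an item. A packing can therefore use only one star from each copy, and must place the other $2K$ items of that copy alone. □

### 3.2 Principle II

The second principle gives instances on which a function on $\mathbb R^d$ attains the optimum, while all functions on $\mathbb R$ are weak.

**Proposition 2.** *For every $N\ge1$, there is an instance with $z_{\rm all}=\mathrm{OPT}=KN$ and $N\le z_{\rm one}\le4N$.*

*Proof.* Take $N$ items of each size
$$u_p:=(1-\tfrac1K)v_p+\tfrac1K\mathbf 1\ \ge v_p,\qquad p=1,\dots,K.$$
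Then $z_{\rm vol}=(2-1/K)N$, and the bounds on $z_{\rm one}$ follow from (1) and (2).

No $a\in\mathbb Z_+^K$ with $|a|\ge2$ satisfies $\sum_pa_pu_p\le\mathbf 1$. Indeed, rigidity would give $|a|=K$ and $\sum_pa_pv_p=\mathbf 1$, whence $\sum_pa_pu_p=(2-1/K)\mathbf 1$. In particular, no nonzero rational $\lambda\ge0$ has $\sum_p\lambda_pu_p\le0$. By Ville's theorem of the alternative, there are $w\ge0$ and $\eta>0$ with $w^\top\mathbf 1=1$ and $w^\top u_p\ge\eta$ for all $p$. Define
$$F(x):=\begin{cases}1,&\text{if }x\in\{u_1,\dots,u_K\},\\ (w^\top x-1)/\eta,&\text{otherwise.}\end{cases}$$

Consider a family with sum at most $\mathbf 1$, consisting of $\alpha$ vectors among the $u_p$ and other vectors $x_1,\dots,x_\beta$. If $\beta=0$, then $\alpha\le1$. If $\beta\ge1$, then $\alpha\eta+\sum_iw^\top x_i\le1$, so the values of $F$ sum to at most $(1-\beta)/\eta\le0$. Thus $F$ is a general dual-feasible function. It gives the bound $KN$, which is the number of items. □

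### 3.3 Principle III

The third principle applies to every efficiently computable bound. It relies on a theorem of Petrank [13], which provides absolute constants $0<\gamma_0<1$ and $B_0\ge3$ with the following property. Let $T\subseteq X\times Y\times Z$, where $X,Y,Z$ are disjoint sets of $q$ elements, and each element lies in at least one and at most $B_0$ triples. Then it is NP-hard to distinguish the case where $T$ contains $q$ disjoint triples from the case where it contains at most $(1-\gamma_0)q$ disjoint triples. Put $\gamma:=\gamma_0/B_0$.

**Proposition 3.** *If $\gamma K>1$, then it is NP-hard to distinguish $\mathrm{OPT}\le N$ from $\mathrm{OPT}\ge\gamma KN$.*

*Proof.* Note that $K\ge4$. Let $N:=|T|\le B_0q$. For each element of $X$, $Y$ and $Z$, create as many copies as there are triples containing it, and mark one copy. These copies form $I_1$, $I_2$ and $I_3$, respectively. Put $I_4:=T$, and let each further $I_p$ consist of $N$ new items. We apply Lemma 2 with the following labels in $\mathbb Z^{X\cup Y\cup Z}\times\mathbb Z$.

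- An unmarked copy of an element $x$ has label $(e_x,0)$.
- The marked copy of $x$ has label $(e_x,1)$ if $x\in X\cup Y$, and $(e_x,-2)$ if $x\in Z$.
- A triple $(x,y,z)$ has label $(-e_x-e_y-e_z,0)$.
- All other labels are zero.

A bin with several items then consists of a triple, one copy of each of its elements, and one item from each further $I_p$. The three copies are either all marked or all unmarked.

If $T$ contains $q$ disjoint triples, assign the marked copies to them and the unmarked copies to the remaining triples. This gives a packing into $N$ bins.

In any packing, the triples that share a bin with marked copies are disjoint. In the second case of Petrank's theorem, at least $\gamma_0q$ items of $I_1$ are therefore alone. Every $I_p$ has $N$ items and contributes one item to each shared bin, so every $I_p$ has at least $\gamma_0q$ items that are alone. Hence $\mathrm{OPT}\ge K\gamma_0q\ge\gamma KN$. □

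## 4 Examples

We now construct two families of long rigid systems. Both use the following observation. If $L$ is an integer and $m,K\ge2$, then
$$(1-\tfrac1K)L+\tfrac mK\le1\quad\Longrightarrow\quad L\le\tfrac{K-m}{K-1}<1\quad\Longrightarrow\quad L\le0.\tag{4}$$

### 4.1 From a chain of inequalities

**Proposition 4.** *For $d\ge3$ and $R\ge1$, there is a rigid system in $[-R,1]^d$ of length $K=R+R^2+\dots+R^{d-1}$.*

*Proof.* We use $d$ types of vectors, with multiplicities $n_1:=R^{d-1}-1$ and $n_j:=R^{d-j}$ for $2\le j\le d$. Their sum is $K$. For $a\in\mathbb Z_+^d$, put
$$L_1(a):=a_1-Ra_2+a_d,\qquad L_j(a):=a_j-Ra_{j+1}\quad(2\le j\le d-1).$$
All these forms vanish at $n=(n_1,\dots,n_d)$. Define the types by requiring that $a_i$ vectors of type $i$, for $i=1,\dots,d$, have a total with coordinates
$$(1-\tfrac1K)L_j(a)+\tfrac{|a|}K\qquad(1\le j\le d-1),$$
$$a_d-R^{-2}\big(RL_1(a)+L_2(a)+\dots+L_{d-1}(a)\big).\tag{5}$$

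In the first $d-1$ coordinates, all entries lie in $[-R,1]$. In (5), the coefficients of $a_1$, $a_2$ and $a_d$ are $-1/R$, $1-R^{-2}$ and $1$, and the others are $(R-1)/R^2$. They also lie in $[-R,1]$. At $a=n$, every coordinate equals 1.

Suppose that $|a|\ge2$ and that all coordinates are at most 1. By (4), $L_j(a)\le0$ for all $j$. If $a_d=0$, these inequalities give successively $a_{d-1}=\dots=a_1=0$, which is impossible. So $a_d\ge1$. Then (5) can be at most 1 only if $a_d=1$ and every $L_j(a)$ is zero. This forces $a=n$. □

For $d=3$ and $R=2$, the system consists of three copies of $(1,\frac16,-\frac12)$, two copies of $(-\frac32,1,\frac34)$, and one copy of $(1,-\frac32,1)$. Principle I turns it into an instance with 18 items that needs 13 bins, while no general dual-feasible function proves a bound above 3.

### 4.2 From parity vectors

The chain gives only $K=d-1$ when $R=1$. To obtain the factor $d^{d/2}$, we start from integer vectors whose nonnegative relations are all long.

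**Lemma 3.** *Let $x_1,\dots,x_q\in\mathbb Z^d\cap[-R,1]^d$ be orthogonal to a vector $w$ with positive entries. Suppose that $\sum_ia_ix_i=0$ for some nonzero $a\in\mathbb Z_+^q$, and let $K$ be the least value of $|a|$ among such relations. If $K\ge2$, then there is a rigid system of length $K$.*

*Proof.* List the $K$ terms of a shortest relation, with repetitions, as $x'_1,\dots,x'_K$. Put $v_p:=(1-\frac1K)x'_p+\frac1K\mathbf 1$, so that $\sum_pv_p=\mathbf 1$.

Suppose that $|a|\ge2$ and $\sum_pa_pv_p\le\mathbf 1$. By (4), the integer vector $x:=\sum_pa_px'_p$ satisfies $x\le0$. Since $w^\top x=0$, we have $x=0$. Thus $\sum_pa_pv_p=(|a|/K)\mathbf 1$, which gives $|a|\le K$. The minimality of $K$ gives $|a|\ge K$. □

The next lemma uses the triangular relation between parities and subcubes, as do the constructions in [7, 1].

**Lemma 4.** *Let $k\ge3$, and let $Q\ge1$ be a power of two. There are $k+1$ vectors in $\mathbb Z^k\cap[-Q,1]^k$ and an integer $\Delta\ge2$ with*
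$$\Delta\ge Q^{\,k-1-\log_2k}\,(\sqrt k/4)^k,$$
*such that every nonzero integer relation among the vectors has a coefficient of absolute value at least $\Delta$.*

*Proof.* Identify each integer $t\in\{1,\dots,k\}$ with the set of positions of its binary ones, and let $\nu(t)$ be the size of this set. Define $b_t,h_t\in\{0,1\}^k$ by
$$b_t(s)=1\iff t\subseteq s,\qquad h_t(s)=1\iff|s\cap t|\text{ is odd}.$$
The $b_t$ form a triangular matrix with unit diagonal, and hence a basis of $\mathbb Z^k$. The binomial theorem gives
$$h_t=\sum_{\emptyset\ne u\subseteq t}(-2)^{\nu(u)-1}b_u.\tag{6}$$

Let $\Lambda_0$ be the lattice generated by the $b_t$ with $\nu(t)=1$. Let $t_1<\dots<t_m$ be the other indices, so that $m=k-1-\lfloor\log_2k\rfloor$. Put
$$g_1:=-Qh_{t_1},\qquad g_i:=b_{t_{i-1}}-Qh_{t_i}\quad(2\le i\le m).$$
Let $\Lambda$ be generated by the $k$ vectors $g_1,\dots,g_m$ and $b_t$ with $\nu(t)=1$.

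By (6), modulo $\Lambda_0$ the vector $g_i$ is a combination of $b_{t_1},\dots,b_{t_i}$ whose last coefficient is $\pm Q2^{\nu(t_i)-1}$. So the generators of $\Lambda$ are independent, and $G:=\mathbb Z^k/\Lambda$ has order
$$\Delta:=Q^m\,2^{\sum_{t=1}^k(\nu(t)-1)},$$
which is a power of two.

Again by (6), $g_i\equiv b_{t_{i-1}}$ modulo $\Lambda_0+2\mathbb Z^k$ for $i\ge2$. Hence $G=\langle b_{t_m}\rangle+2G$. Iterating this identity and using $\Delta G=0$, we obtain $G=\langle b_{t_m}\rangle$.

Take the $k$ generators of $\Lambda$ together with $b_{t_m}$. Their entries lie in $[-Q,1]$. In every nonzero integer relation among them, the coefficient of $b_{t_m}$ is a nonzero multiple of $\Delta$.

Finally, binary digit $j$ equals one for at least $(k+1-2^j)/2$ of the integers $0,\dots,k$. Summing over $0\le j\le\lfloor\log_2k\rfloor$ gives $\sum_t\nu(t)\ge\frac k2\log_2k-k$. The bound on $\Delta$ follows. □

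To apply Lemma 3, we must make the relation nonnegative and supply the vector $w$. Both can be done with few additional coordinates.

**Proposition 5.** *There are absolute constants $d_0$ and $c_0>0$ such that, for $d\ge d_0$ and $R\le2^{\sqrt d}$, there is a rigid system in $[-R,1]^d$ of length at least $(c_0R\sqrt d)^{d-1}$.*

*Proof.* Put $h:=\lceil\log_2(dR)\rceil=O(\sqrt d)$ and $k:=d-h-2$. For large $d_0$, we have $k\ge d/2\ge3$. Apply Lemma 4 with the largest power of two $Q\le R$. Choose a nonzero integer relation among its vectors, and discard the vectors with coefficient zero. We are left with $\sum_{i=1}^qn_ix_i=0$, where every $n_i\ne0$.

*Making the relation nonnegative.* In $\mathbb Z^{k+1}$, put
$$y_0:=\mathbf 1,\qquad y_i:=\begin{cases}(x_i,0),&\text{if }n_i>0,\\-(x_i,0)-(R-1)\mathbf 1,&\text{if }n_i<0.\end{cases}$$
All entries lie in $[-R,1]$. The coefficients $a_i^*:=|n_i|$ for $i\ge1$ and $a_0^*:=(R-1)\sum_{n_i<0}|n_i|$ satisfy $\sum_{i\ge0}a_i^*y_i=0$.

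Conversely, let $\sum_{i\ge0}a_iy_i=0$ with $0\ne a\in\mathbb Z_+^{q+1}$. The last coordinate gives $a_0=(R-1)\sum_{n_i<0}a_i$, so $a_1,\dots,a_q$ are not all zero. The other coordinates then give $\sum_{i\ge1}\operatorname{sgn}(n_i)a_ix_i=0$. Hence $|a|\ge\Delta$.

*Supplying the positive vector.* Add $h+1$ coordinates, numbered $0,\dots,h$, with weights $\omega:=(1,1,2,4,\dots,2^{h-1})$. The coordinate sum $\sigma_i$ of $y_i$ satisfies $|\sigma_i|\le(k+1)R<2^h$. Its binary expansion therefore gives $u_i\in\{-1,0,1\}^{h+1}$ with $\omega^\top u_i=-\sigma_i$.

The vectors $c_j:=e_j-(e_0+\dots+e_{j-1})$, for $1\le j\le h$, form a basis of $\omega^\perp$. Moreover, $\sum_ia_i^*u_i\in\omega^\perp$, because $\sum_ia_i^*\sigma_i=0$. After changing the signs of some $c_j$, we thus have
$$\sum_ia_i^*u_i+\sum_j\beta_jc_j=0$$
with rational $\beta_j\ge0$.

Consider the vectors $(y_i,u_i)$ and $(0,c_j)$ in $\mathbb Z^d$. Their entries lie in $[-R,1]$, and they are orthogonal to the positive vector $(\mathbf 1,\omega)$. Clearing denominators above gives a nonzero nonnegative integer relation among them. Since the $c_j$ are independent, every such relation restricts to a nonzero relation among the $y_i$, and so has at least $\Delta$ terms. Lemma 3 now gives a rigid system of length at least $\Delta$.

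It remains to estimate $\Delta$. We have $Q>R/2$ and $k\ge d/2$, while $d-k$ and $\log_2R$ are both $O(\sqrt d)$. Therefore
$$\log_2\Delta\ \ge\ (k-1-\log_2k)\log_2Q+\tfrac k2\log_2k-2k\ \ge\ (d-1)\log_2(R\sqrt d)-O(d).\qquad\square$$

### 4.3 From the examples to Theorem 2

*Proof of Theorem 2.* Put $c:=\min\{c_0,1/\sqrt{d_0}\}$. If $d<d_0$, then $\kappa=R^{d-1}$. Propositions 4 and 5 therefore give a rigid system of length $K\ge\kappa$ in every case.

Part (b) follows from Proposition 2, and part (c) from Proposition 3. Part (a) follows from Proposition 1 if $K\ge5$. If $K\le4$, then $\kappa/4\le1$, and any number of items of size $\mathbf 1$ will do. □

## 5 Conclusions

For $d\ge3$ constraints and sizes in $[-R,1]^d$, we bounded both the gain from extending general dual-feasible functions to $\mathbb R^d$ and the gap that remains afterwards. The bounds are tight up to a constant factor for fixed $d$, and up to a factor $2^{O(d)}$ when $R\le2^{\sqrt d}$. Within these factors, no construction of dual-feasible functions has a better worst-case guarantee than the volume bound. Neither does any other polynomial-time lower bound, unless P = NP.

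Two cases remain open. Our lower bounds do not cover $d=2$. For $R>2^{\sqrt d}$, they leave a factor $(O(\sqrt d))^{d-1}$, which does not depend on $R$. The hard instances also rely on bins that are exactly full, so they say little about the quality of these functions on typical data.
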